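# Oracle Complexity of Nonconvex Cross-learning: From Linear Speedup to Linear Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-learning trains policies for $N$ tasks under the constraint that they lie within distance $\epsilon$ of a learned central policy. We study how much this coupling can accelerate learning in the stochastic gradient model. The policy space is infinite dimensional, the returns are $L$-smooth with initial gap at most $\Delta$, and gradient samples have bounded variance. The goal is a point that is $\alpha$-stationary for every task and for the center. The answer depends on $\rho=L\epsilon^2/\alpha$. If $\rho\le1/4$, pooling samples divides the leading noise term in the number of sampling rounds by $N$. If $\rho$ exceeds a universal constant and $L\epsilon^2\le\Delta$, the optimal number of rounds is $\min\{N,\rho\}$ times *larger* than for a single task at the same gradient accuracy, up to a logarithmic factor. If in addition $N\le\rho^2$, the optimal total number of samples is that of $N$ separate tasks, again up to a logarithmic factor. The lower bounds hold for all randomized algorithms with free communication, even when one policy is optimal for every task.

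## I. Introduction

Policy gradient methods need many samples, and multi-task learning seeks to reduce this cost by letting agents use each other's experience. Cerviño, Bazerque, Calvo-Fullana and Ribeiro [1] proposed *cross-learning* for this purpose. Each task has its own policy in a reproducing kernel Hilbert space (RKHS), and all policies must stay in a ball of radius $\epsilon$ whose center is also learned. A zero radius enforces consensus, while a large radius decouples the tasks. They analyze a projected stochastic gradient method under smoothness and moment assumptions, and they require approximate stationarity of each task separately. The formulation was later carried to supervised learning [2]. For Gaussian mean estimation, a suitable radius improves on both extremes [3].

The limits of such an analysis are known for a single task. Reaching gradient norm $\tau$ with sample variance $\sigma^2$ takes order $T(1+v)$ samples, where $T=L\Delta/\tau^2$ and $v=\sigma^2/\tau^2$ [4]–[6]. For personalized objectives, tight optimization bounds are known under strong convexity [7], [8], where more personalization does not increase the communication cost. Statistical lower bounds appear in [9], [10]. In the nonconvex case, Tyurin [11] shows that communication costs can limit the benefit of additional workers. These results do not determine the cost of a ball constraint with a moving center.

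In this work we give upper and lower bounds for that cost. Put $\tau=\alpha/\epsilon$, and count rounds in which each agent draws at most one gradient sample. For $T$ above a universal constant and $L\epsilon^2\le\Delta$, the optimal number of rounds for making every task and the center stationary is, up to a logarithmic factor,

$$
T+\frac{Tv}{N}+v\quad\text{if }\rho\le\tfrac14,
\qquad\qquad
T(1+v)\min\{N,\rho\}\quad\text{if }\rho\ge C,
$$

where $C$ is universal. At fixed $\tau$, enlarging the radius by a constant factor therefore removes the entire speedup, however many agents there are. Enlarging it further creates a slowdown that can reach $N$. We also determine the effect of excusing a small fraction of the tasks, and we bound the total number of samples.

Simply dividing a hard function among the agents does not prove these bounds. A private search can stop at the boundary of the ball, and a shared search benefits from pooling. We construct a *relay*, in which the center advances only after some agents finish long private searches, and each advance starts the next searches.

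Several ingredients come from earlier work. Gated chains, random embeddings and the bounding of queries are from [5], and hiding the last link with noise is from [6]. Gates that require many coordinates and penalties on negative coordinates appear in [11]. Agents take turns along a chain in [12], and orthogonal copies of a hard function are used in [13]. Our upper bounds use Frank–Wolfe steps [14] and the median of means [15].

Section II states the model, and Section III gives the algorithms. Section IV builds the hard instances, and Section V derives the complexity theorems. Section VI concludes. The proofs of the lower bounds are in the appendices.

## II. Problem Formulation

Let $\mathcal H$ be an infinite-dimensional real Hilbert space, such as the Gaussian RKHS on a set with nonempty interior. Given returns $U_i:\mathcal H\to\mathbb R$, the cross-learning problem is

$$
\max_{h_1,\dots,h_N,\,g}\ F=\sum_{i=1}^N U_i(h_i)
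\quad\text{subject to}\quad \|h_i-g\|\le\epsilon,\quad i=1,\dots,N. \tag{PCL}
$$

**Assumption 1.** Each $\nabla U_i$ is $L$-Lipschitz, and $\sup U_i-U_i(0)\le\Delta$.

**Assumption 2.** When agent $i$ queries $h\in\mathcal H$, it receives an unbiased estimate of $\nabla U_i(h)$ with mean squared error at most $\sigma^2$. Every query uses fresh, independent randomness.

### A. Stationarity

At a feasible point, define the gap of task $i$ as

$$
G_i=\max_{\|h-g\|\le\epsilon}\langle\nabla U_i(h_i),h-h_i\rangle
=\epsilon\|\nabla U_i(h_i)\|-\langle\nabla U_i(h_i),h_i-g\rangle .
$$

Over all feasible points whose center is within $\epsilon$ of $g$, the largest first-order increase of $F/N$ is

$$
\frac1N\sum_i G_i+\epsilon\Big\|\frac1N\sum_i\nabla U_i(h_i)\Big\|. \tag{1}
$$

A point is first-order stationary for (PCL) exactly when (1) vanishes. This leads to the following notion of approximate first-order stationary point (FOSP).

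**Definition 1.** A feasible point is an $(\alpha,\theta)$-FOSP if $G_i\le\alpha$ for all but at most $\theta N$ tasks, and

$$
\epsilon\Big\|\frac1N\sum_i\nabla U_i(h_i)\Big\|\le\alpha. \tag{2}
$$

The case $\theta=0$ imposes the condition on every task, as in [1]. If (1) is at most $\alpha/16$, the point is an $(\alpha,1/16)$-FOSP by Markov's inequality. Lower bounds for $\theta=1/16$ thus also apply to the averaged criterion (1).

*Remark 1.* Definition 1 of [1] tests each gradient against the whole feasible set. That set is invariant under common translations, so a literal reading forces every gradient to vanish. The proof of Theorem 1 in [1] uses the ball around the current center, which gives $G_i$. Condition (2) is our addition, and our lower bounds use it. Without it, one could fix $g=0$ and solve $N$ unrelated problems, generally without approaching a stationary point of (PCL).

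### B. Rounds and Samples

In each *round*, an algorithm selects a nonempty set of agents and one query for each of them. Its choices are arbitrary measurable functions of a random seed and all earlier answers. Queries need not be feasible or bounded. A batch of samples from one agent takes one round per sample.

Let $K$ be the smallest budget of rounds with which some algorithm outputs an $(\alpha,\theta)$-FOSP with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. Let $Q$ be the corresponding budget of samples, so that $K\le Q\le NK$. We write

$$
\tau=\frac\alpha\epsilon,\qquad T=\frac{L\Delta}{\tau^2},\qquad v=\frac{\sigma^2}{\tau^2},\qquad
\rho=\frac{L\epsilon^2}{\alpha},\qquad \bar\rho=\frac{\min\{L\epsilon^2,\Delta\}}{\alpha}.
$$

Notice that $L\epsilon=\rho\tau$ and $T=\rho\Delta/\alpha$. We set $1/\theta=\infty$ when $\theta=0$. All constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

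## III. Cross-learning Algorithms

We begin with a standard estimator [15].

**Lemma 1.** For $\eta\le1/2$, a gradient can be estimated within $\tau/8$, with probability at least $1-\eta$, from $O((1+v)\log(1/\eta))$ samples.

*Proof.* The mean of $1+\lceil2304v\rceil$ samples has error at most $\tau/24$ with probability at least $3/4$. Take $O(\log(1/\eta))$ such means. By Hoeffding's inequality, more than half have this accuracy with probability at least $1-\eta$. Return a mean that is within $\tau/12$ of more than half of the means. On the preceding event one exists, and its error is at most $\tau/12+\tau/24$. ∎

Write $h_i=g+u_i$. Let $d_i$ be the estimate of $\nabla U_i(h_i)$, and let $\bar d$ be the average of the $d_i$. Call task $i$ *active* if $\epsilon\|d_i\|-\langle d_i,u_i\rangle>\alpha/2$. A *local step* of size $\gamma$ is

$$
u_i\leftarrow u_i+\gamma\big(\epsilon d_i/\|d_i\|-u_i\big).
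$$

**Algorithm 1 (two-phase cross-learning).** Set $\gamma=1/(16\rho)$ and $\theta'=\max\{\theta,1/(8\rho)\}$. Estimate $d_i$ at the start and whenever $h_i$ changes.

1. Initialize $g=u_1=\dots=u_N=0$.
2. Repeat the following.
   - If $\|\bar d\|>\tau/2$, set $g\leftarrow g+\bar d/L$.
   - Otherwise, if more than $\theta'N$ tasks are active, each of them takes a local step of size $\gamma$.
   - Otherwise, leave the loop.
3. If more than $\theta N$ tasks are active, keep $g$ fixed. Each active task takes one local step of size $1$, and then steps of size $\gamma$ until it is inactive.

The last phase is safe because the remaining tasks are too few to disturb the center.

**Proposition 1.** If $\bar\rho\ge2$, then

$$
K=O\big(T(1+v)\min\{N,\rho,1/\theta\}\log(NT)\big),\qquad
Q=O\big(NT(1+v)\log(NT)\big).
$$

*Proof.* Suppose first that all estimates have error at most $\tau/8$. Estimated gaps then have error at most $\alpha/4$. By smoothness, a step of the center increases $F/N$ by at least $\|\bar d\|^2/(4L)\ge\Delta/(16T)$. A local step of size $\gamma$ increases the return of an active task by at least

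$$
\frac{\gamma\alpha}{4}-2L\epsilon^2\gamma^2=\frac{\alpha}{128\rho}=\frac{\Delta}{128T}. \tag{3}
$$

Each update in Step 2 therefore increases $F$ by at least $\max\{1,\theta'N\}\Delta/(128T)$. The total increase is at most $N\Delta$, so there are at most $128T\min\{N,8\rho,1/\theta\}$ updates.

Step 3 is used only if $\theta<1/(8\rho)$ and $N\ge8\rho$. On the ball, a return differs from its linearization at $h_i$ by at most $2L\epsilon^2$. After the step of size $1$, it is thus within $4L\epsilon^2+\alpha/4$ of its supremum on the ball. By (3), the task becomes inactive within $O(\rho^2)$ further steps. This is $O(T\rho)$, since $T\ge\rho$.

Inactive tasks have $G_i\le3\alpha/4$. At most $N/(8\rho)$ tasks move in Step 3, and each of their gradients changes by at most $2L\epsilon=2\rho\tau$. The final average gradient has norm at most $\tau/2+\tau/8+\tau/4$, which gives (2).

For the sample bound, use $\theta'=0$, so that Step 3 is never needed. After the first $N$ estimates, $F$ increases by at least $\Delta/(128T)$ per new estimate. Hence at most $N+128NT$ estimates are made.

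In both cases the number of estimates is polynomial in $NT$. Lemma 1 and a union bound finish the proof, with the algorithm halted if it exceeds its budget. ∎

For a small radius, the center can be learned before any policy is personalized.

**Proposition 2.** If $\rho\le1/4$ and $T\ge2$, then $K=O\big((T+Tv/N+v)\log(NT)\big)$.

*Proof.* Keep all $u_i=0$. Averaging one sample from each agent estimates the average gradient with variance at most $\sigma^2/N$. Apply Lemma 1 to these averages, and take steps of the center until $\|\bar d\|\le\tau/2$. As above, at most $16T$ steps occur.

Each agent then forms its own estimate $d_i$ at $g$ and sets $u_i=\epsilon d_i/\|d_i\|$, or $u_i=0$ if $d_i=0$. Its gradient changes by at most $L\epsilon\le\tau/4$. Thus $G_i\le2\epsilon(\tau/8+\tau/4)<\alpha$, and the average gradient has norm at most $7\tau/8$. A union bound over the estimates concludes the proof. ∎

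## IV. Construction of the Hard Instances

We build normalized returns $V_i$ for a ball of radius $R$. The target accuracy is $\tau_0R$, where $\tau_0=10^{-4}$.

Fix an orthonormal system in $\mathcal H$, divided into $m$ infinite families called *lanes*. An instance uses a finite set $\Lambda$ of *labels*, each belonging to a lane. A *placement* assigns to the labels distinct vectors from their lanes. We write $e_j$ for the vector of label $j$, and $x_j=\langle x,e_j\rangle$. The algorithm does not know the placement.

### A. Blocks and Gates

We use three scalar functions.

- The step $\psi$ equals $0$ for $t\le0$, $2t^2$ on $[0,\frac12]$, $1-2(1-t)^2$ on $[\frac12,1]$, and $1$ for $t\ge1$.
- The ramp $\chi$ equals $1$ for $t\le-5$. Its derivative is $0$ outside $(-5,9)$, is $1$ on $[-4,8]$, and interpolates linearly in between. Thus $1\le\chi\le14$.
- The Huber function $\omega$ equals $t^2/2$ on $[0,1]$ and $t-\frac12$ for $t\ge1$.

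A *block* is a set of $k$ labels. With $t_j=\sqrt k\,x_j$, its ramp and its gate are

$$
\Phi=\frac1k\sum_j\chi(t_j),\qquad
\Gamma=\psi\Big(\frac3k\sum_j\psi(t_j-1)-1\Big).
$$

If at most $k/3$ of the $t_j$ exceed $1$, then $\Gamma=0$. If $\Gamma<1$, then more than $k/3$ of the $t_j$ are below $2$. For a sequence of blocks we set $\Gamma_0=1$.

For a set $I$ of labels, let $q_j=\max\{0,-x_j-1/\sqrt k\}$ for $j\in I$, and define

$$
P_I(x)=\omega(\|q\|),\qquad\text{so that}\qquad -\nabla P_I=\frac{q}{\max\{1,\|q\|\}}.
$$

Two auxiliary instances use a single lane. In the *common chain*, every task has the same return

$$
V_i=\sum_{l=1}^n\Gamma_{l-1}\Phi_l-P_\Lambda. \tag{4}
$$

In the *private-block instance*, each task has its own block, and its return is the ramp $\Phi$ of that block.

### B. The Relay

Choose positive integers $m,M,S,k$, and put $\lambda=\sqrt m$ and $n=\lceil\lambda MR\rceil$. We require

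$$
N\ge2000\,mM,\qquad \lambda M\le R/20000,\qquad S\ge M. \tag{5}
$$

In particular, $n\le2\lambda MR$ and $\sqrt n\le R/100$.

Each lane receives $\lfloor N/(2m)\rfloor$ tasks called *carriers*, and $M$ teams of $\lfloor N/(2mM)\rfloor$ tasks called *runners*. Any remaining task has zero return. We describe one lane.

The lane has $S$ shared labels, with coordinates $y_1,\dots,y_S$. Put $z_s=y_s/R$ and $a_s=\psi(z_s-4)$, with $a_0=1$ and $z_{S+1}=0$. Let $x^-\ge0$ be the coordinatewise negative part of $x$ over all vectors of the lane, labeled or not. A carrier has return

$$
V_i=\lambda R\sum_{s=1}^S\big[\psi(z_s-1)+\psi(z_{s+1}-1)\big]\chi(z_s)-\lambda R\,\omega(\|x^-\|/R). \tag{6}
$$

The teams are on duty in cyclic order at the stages $s=1,\dots,S$. For each of its stages, runner $i$ has $n$ private blocks and one further private label, with coordinate $r$. Its job at that stage is

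$$
J_{i,s}=\sum_{l=1}^n\Gamma_{l-1}\Phi_l+\Gamma_n\chi(r)+b(r)\chi(z_s),
\qquad b(r)=n\,\psi\Big(\frac{r-1}{\sqrt n}\Big). \tag{7}
$$

Notice that $0\le J_{i,s}\le42n$. With $I_i$ denoting all its private labels, the runner has return

$$
V_i=\sum_{s\text{ on duty}}\big[a_{s-1}(1-a_s)J_{i,s}+42n\,a_s\big]-P_{I_i}. \tag{8}
$$

A runner first traverses its private chain, which fits inside the ball. It then raises $r$, which creates a gradient of order $\lambda M$ along $y_s$. Its team pushes the center until the carriers take over. Once $y_s$ is large, the gate $a_s$ replaces the old job by a constant and starts the next one. The old private coordinates no longer matter, so the runner can reuse the ball at its next turn.

### C. Stochastic Gradients

In every return above, each block ramp $\Phi$ appears once, with a coefficient $A(x)\in[0,1]$ that is a product of at most three factors. Order the blocks of a task by stage and then by position.

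At a query $x$, take the last block with $A(x)>0$ and draw one of its labels $\xi$ uniformly. Replace its ramp by $\chi(t_\xi)$, and return the gradient at $x$ of the resulting function. If there is no such block, return the exact gradient.

## V. Complexity of Cross-learning

### A. Properties of the Instances

We first check that the instances are admissible.

**Lemma 2.** There is a universal $\ell_0\ge1$ such that all three instances have the following properties.

(a) Each $\nabla V_i$ is $\ell_0$-Lipschitz. Samples are unbiased, have variance at most $\ell_0k$, and are exact if $k=1$.

(b) We have $\sup V_i-V_i(0)\le D$ and $\|\nabla V_i\|=O(\sqrt D)$. Here $D=168\lambda RS$ for the relay, $D=14n$ for the common chain, and $D=14$ for private blocks.

(c) All partial derivatives are nonnegative. They vanish at labeled coordinates that are at least $9\max\{1,R\}$, and at unlabeled coordinates that are nonnegative. In particular, the returns have a common maximizer.

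*Proof.* See Appendix A. ∎

By (c), gradients of different tasks cannot cancel. An algorithm might still make a gap small by placing the center so that the constraint blocks a runner. The next lemma shows that it cannot do so for enough runners.

**Lemma 3.** In the relay, let $\theta\le1/(16M)$. If $z_S(g)<3$ in at least half of the lanes, then no point with center $g$ is a $(\tau_0R,\theta)$-FOSP.

*Proof.* See Appendix B. ∎

An algorithm must therefore reach the last stage in most lanes. The next lemma bounds the time this takes.

**Lemma 4.** Let $\theta\le1/16$, and consider an algorithm whose queries and outputs lie in a fixed ball. In each case below, there is a placement on which it outputs a $(\tau_0R,\theta)$-FOSP with probability at most $1/10$.

(a) The instance is the relay, $\theta\le1/(16M)$, and the budget is below $Snk/3$ rounds or below $mSnk/6$ samples.

(b) The instance is the common chain, either $N<2000$ or $R\le1/(8\ell_0)$, and the budget is below $n\max\{1,k/(3N)\}$ rounds.

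(c) The instance has private blocks, and the budget is at most $k/3$ rounds.

*Proof.* See Appendix C. ∎

It remains to allow unbounded queries. Put $\tau_1=\tau_0/4$ and $\ell_1=\ell_0+2$.

**Lemma 5.** The instances can be modified so that Lemma 4 holds for all algorithms, with $\tau_1$ in place of $\tau_0$. The modified returns have $\ell_1$-Lipschitz gradients and a common maximizer. The sampling properties in Lemma 2(a) and the bounds in Lemma 2(b) still hold.

*Proof.* See Appendix D. ∎

### B. Complexity Analysis

**Theorem 1 (rounds).** There are universal constants $c,C>0$ such that, under Assumptions 1 and 2, the following hold for all $N\ge1$, $\sigma\ge0$ and $\theta\in[0,1/16]$.

(i) If $\rho\le1/4$ and $T\ge C$, then

$$
c\Big(T+\frac{Tv}N+v\Big)\le K\le C\Big(T+\frac{Tv}N+v\Big)\log(NT).
$$

(ii) If $\bar\rho\ge C$, then

$$
c\,T(1+v)\min\{N,\bar\rho,1/\theta\}\le K\le C\,T(1+v)\min\{N,\rho,1/\theta\}\log(NT).
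$$

In particular, the bounds in (ii) match up to the logarithm if $L\epsilon^2\le\Delta$ or $N\le\bar\rho$.

*Proof.* See Appendix E. ∎

Part (ii) separates two effects. The speedup is lost even for $\theta=1/16$, and hence for the averaged criterion. The additional slowdown is the cost of serving almost every task. The loss of speedup also persists when samples are allocated adaptively, provided that $N\le\bar\rho^2$.

**Theorem 2 (samples).** In the setting of Theorem 1(ii),

$$
c\,T(1+v)\min\{N,\bar\rho^2\}\le Q\le C\,NT(1+v)\log(NT).
$$

*Proof.* See Appendix E. ∎

Fix $N$ and positive $L,\Delta,\sigma,\epsilon$, and let $\alpha\to0$. Then $Q$ has order $NL\Delta\sigma^2/\tau^4$, up to a logarithm, however small the fixed radius is. This is the worst-case cost of training all tasks separately. For $\theta=0$, the number of rounds has this same order.

The hard instances have a common optimal policy and gradients of norm $O(\sqrt{L\Delta})$. Their samples therefore have bounded second moments, and they satisfy Assumptions 2–5 of [1].

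*Remark 2.* Lemma 3 of [1] states a bound of at most $N\Delta/\gamma_F$ on the expected number of iterations, where $\gamma_F\to\alpha$ as the step size and compression budget vanish. For $\sigma=\theta=0$ and $N\le\bar\rho$, Theorem 1(ii) gives $K\ge c\rho N\Delta/\alpha$. Thus, for Definition 1, the factor $N$ is necessary, and no algorithm attains order $N\Delta/\alpha$. The proof of Lemma 2 in [1] bounds the gradient's inner product with the actual step from below by $\alpha$. Failure of the stopping test gives this only for some feasible direction. We do not use those lemmas.

## VI. Conclusions

We have determined, up to a logarithm, the number of rounds needed to reach joint stationarity in cross-learning when $\rho\le1/4$ and $T$ is large, and when $\rho\ge C$ and $L\epsilon^2\le\Delta$. A small radius permits linear speedup. A larger one makes the per-task problem slower than single-task learning by the factor $\min\{N,\rho\}$.

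These are worst-case results for stochastic gradient access. They do not exclude gains from further structure in a Markov decision process, such as that used by variance-reduced policy gradients [16]. Our constants are large, and we do not locate the transition inside $1/4<\rho<C$. The exact sample complexity for $N\gg\bar\rho^2$ also remains open.

## Appendix A: Proof of Lemma 2

(a) Say that $f$ has *height* $u$ and *width* $w$ if $|f|=O(u)$, $\|\nabla f\|=O(u/w)$, and $\nabla f$ is $O(u/w^2)$-Lipschitz. By the product rule, a product of boundedly many factors has the product of their heights and the smallest of their widths.

An average $k^{-1}\sum_jf(\sqrt k\,x_j)$ has gradient norm at most $\sup|f'|$, and its gradient is $\operatorname{Lip}(f')$-Lipschitz. Hence $\Phi$, $\Gamma$ and $\chi(r)$ have height and width $1$. The function $b$ has height $n$ and width $\sqrt n$. The steps and ramps in $z_s$ have height $1$ and width $R\ge\sqrt n$.

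In $\sum_l\Gamma_{l-1}\Phi_l$, the even terms use disjoint coordinates, and so do the odd terms. This sum therefore has height $n$ and width $\sqrt n$. The same follows for $J_{i,s}$ and for each bracket in (8), so their gradients are $O(1)$-Lipschitz.

Each summand of (6), including its prefactor, has height $\lambda R$ and width $R$, and $\lambda\le R$. Splitting the sums over $s$ by parity bounds their smoothness. The penalty gradients are compositions of nonexpansive maps, up to scaling, and have Lipschitz constants at most $1$ and $\lambda/R$.

The sampling error is

$$
A\big(\sqrt k\,\chi'(t_\xi)e_\xi-\nabla\Phi\big)+\big(\chi(t_\xi)-\Phi\big)\nabla A.
$$

It has mean zero and norm $O(\sqrt k)$, and it vanishes if $k=1$.

(b) Without its penalty, each return takes values in $[0,D]$. For a carrier the upper bound is $28\lambda RS$. For a runner it is $42n\lceil S/M\rceil\le168\lambda RS$. The auxiliary cases follow from $\chi\le14$.

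A function with values in $[0,D]$ and $O(1)$-Lipschitz gradient has gradient norm $O(\sqrt D)$. The penalties are nonnegative, vanish at zero, and have gradient norm at most $\lambda$ in (6) and at most $1$ otherwise. Both are at most $\sqrt D$.

(c) All steps, ramps, gates and negated penalties are coordinatewise nondecreasing. The only decreasing factor is $1-a_s$, but the derivative of the bracket in (8) with respect to $a_s$ is $42n-a_{s-1}J_{i,s}\ge0$. The claims about vanishing follow from the supports of $\psi'$ and $\chi'$ and from the form of the penalties. A common maximizer is $9\max\{1,R\}\sum_{j\in\Lambda}e_j$. ∎

## Appendix B: Proof of Lemma 3

We first record a fact about a chain $\sum_l\Gamma_{l-1}\Phi_l-P_I$ whose labels lie in $I$:

$$
\text{if }\|q\|\ge1\text{ or some }\Gamma_l<1,\text{ then its gradient has norm at least }\tfrac12. \tag{9}
$$

All contributions to this gradient are nonnegative. If $\|q\|\ge1$, the penalty contributes a unit vector. Otherwise take the first $l$ with $\Gamma_l<1$, so that $\Gamma_{l-1}=1$. More than $k/3$ labels of block $l$ have $t_j<2$. Each has partial derivative at least $1/\sqrt k$, supplied by the ramp if $t_j\ge-4$ and by the penalty otherwise. This proves (9).

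Now take a feasible point whose average gradient has norm at most $\tau_0$. Let $\Sigma$ be the sum of the gradients of the tasks in a lane. These sums are orthogonal across lanes, so fewer than $m/4$ lanes violate

$$
\|\Sigma\|\le\frac{2\tau_0N}{\sqrt m}=\frac{2\tau_0\lambda N}{m}. \tag{10}
$$

More than $m/4$ lanes therefore satisfy both (10) and $z_S(g)<3$. It suffices to find at least $N/(4mM)$ runners with $G_i>\tau_0R$ in each of them. Fix such a lane.

The lane has at least $N/(4m)$ carriers. By (10) and Lemma 2(c),

$$
\text{no unit vector }u\ge0\text{ satisfies }\langle\nabla V_i(h_i),u\rangle\ge\lambda/3\text{ for all carriers.} \tag{11}
$$

*Step 1: $\|g^-\|\le2R$.* Suppose that $d=\|g^-\|>2R$, and let $u=g^-/d$. Since $\|h_i^--g^-\|\le R$, the penalty in (6) gives every carrier

$$
\langle\nabla V_i(h_i),u\rangle\ge\lambda\frac{d-R}{d+R}\ge\frac\lambda3.
$$

This contradicts (11). In particular, $z_s(g)\ge-2$ for all $s$.

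*Step 2: exactly one stage is running.* Feasibility gives $|z_s(h_i)-z_s(g)|\le1$. If $z_s(g)\in[3,7]$, every carrier has $z_s\in[2,8]$, and hence derivative at least $\lambda$ along $y_s$. This contradicts (11).

If $z_s(g)<3$ and $z_{s+1}(g)>7$, every carrier has $\chi'(z_s)=1$ and $\psi(z_{s+1}-1)=1$. This gives the same contradiction.

Since $z_S(g)<3$, there is thus a stage $s$ with $z_{s'}(g)>7$ for $s'<s$ and $z_{s'}(g)<3$ for $s'\ge s$. Near every $h_i$, the gate $a_{s'}$ equals $1$ for $s'<s$ and $0$ for $s'\ge s$. A runner on duty at stage $s$ therefore satisfies

$$
\nabla V_i(h_i)=\nabla(J_{i,s}-P_{I_i})(h_i),\qquad \chi'(z_s(h_i))=1.
$$

*Step 3: few of these runners are exceptional.* A runner with $b(r)\ge n/2$ has derivative at least $n/(2R)\ge\lambda M/2$ along $y_s$. By (10), there are at most $4\tau_0N/(mM)$ such runners.

The sets $I_i$ are disjoint. By Step 1, the restriction of $g^-$ to $I_i$ has norm above $R/10$ for at most $400$ runners. Discard both kinds. By (5), the number of remaining runners on duty is at least

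$$
\frac{N}{2mM}-1-\frac{4\tau_0N}{mM}-400\ge\frac N{4mM}.
$$

*Step 4: each remaining runner has a large gap.* Write its gradient as $w+w'$, where $w\ge0$ is supported on $I_i$ and $w'$ is along $y_s$. Since $b(r)<n/2$, we have $r<1+\sqrt n/2$ and $b(r)=2(r-1)_+^2$.

We claim that $\|w\|\ge1/2$. By (9), we may assume that $\|q\|<1$ and that all gates $\Gamma_l$ equal $1$. Then $r\ge-4$. The derivative along $r$ is at least $\chi'(r)=1$ if $r\le8$, and at least $b'(r)=4(r-1)$ otherwise. This proves the claim. Moreover,

$$
\|w'\|=\frac{b(r)}R\le\frac{b'(r)\sqrt n}{4R}\le\frac{\|w\|}{400}.
$$

On the support of $w$, each of the $nk$ block coordinates of the current job is at most $9/\sqrt k$, and $r\le2\sqrt n$. All other coordinates in that support are negative. Hence

$$
\langle w,h_i\rangle\le\sqrt{85n}\,\|w\|\le R\|w\|/10.
$$

Step 3 gives $-\langle w,g\rangle\le R\|w\|/10$. Using the test point $g+Rw/\|w\|$, we conclude that

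$$
G_i\ge R\|w\|\Big(1-\frac1{10}-\frac1{10}-\frac1{400}\Big)>\tau_0R.\qquad∎
$$

## Appendix C: Proof of Lemma 4

Put $\delta=\min\{1,R\}/(20\sqrt k)$. For each instance we define sets of *disclosed* labels $\emptyset=E_0\subseteq E_1\subseteq\cdots$. The set $E_t$ depends only on which agents were sampled through round $t$ and on their random draws, viewed as positions in $\{1,\dots,k\}$. It will have the following property.

> (D) If a query in round $t$ has $|x_j|\le\delta$ for all $j\notin E_{t-1}$, its answer can be computed from the query, the draw, and the placement of $E_t$.

*Consequence of (D).* Place the labels uniformly among the first $\nu$ vectors of their lanes. Consider an ideal run that always answers by the formula in (D), whether or not the query meets the condition. Given its history and the disclosed placements, the undisclosed labels remain uniformly placed among the unused vectors.

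Let $B'$ bound the norms of all queries and outputs, and let $n_0$ bound their number. Each has at most $(B'/\delta)^2$ coordinates of magnitude above $\delta$. The probability that any of them has such a coordinate at a label undisclosed at that time is at most

$$
\frac{n_0|\Lambda|(B'/\delta)^2}{\nu-|\Lambda|}.
$$

This is below $1/10$ for large $\nu$. Outside this event, the real and ideal runs coincide by induction. By averaging, there is a fixed placement for which, with probability at least $9/10$, all outputs have magnitude at most $\delta$ at all undisclosed labels. We show that such outputs are not stationary.

(a) A lane *ticks* in each round in which one of its agents is sampled. Divide its ticks into slots of length $p=\lfloor k/3\rfloor+1$, indexed lexicographically by the stage $s$ and the block $l$.

During slot $(s,l)$, a sample by a runner on duty discloses the label at the drawn position in its own block $(s,l)$. The last tick of the slot discloses all blocks $(s,l)$ of the lane. If $l=n$, it also discloses $y_s$ and the labels $r$ of that stage. Before any tick of the slot, at most $k/3$ labels of each current block are disclosed.

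To verify (D), take a query that meets its condition during slot $(s,l)$. The following factors vanish there:

- $a_{s'}$ and $\psi(z_{s'}-1)$, for $s'\ge s$;
- the gates $\Gamma_{l'}$ of stage $s$, for $l'\ge l$;
- the functions $b(r)$ of stage $s$.

These factors are nonnegative and differentiable, so their gradients vanish too. Terms containing them contribute nothing, and $1-a_s$ acts as the constant $1$. The carrier penalty does not depend on the placement. The gradient of $P_{I_i}$ involves only coordinates below $-1/\sqrt k$, which are disclosed.

The only remaining term with undisclosed labels is $A\Phi$ for the current block. If $A(x)=0$, it contributes nothing. Otherwise it is the last term with a positive coefficient, so the oracle replaces $\Phi$ by a function of the one label now being disclosed. This proves (D). After the last slot all labels of the lane are disclosed, and (D) is immediate.

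The label $y_S$ is disclosed only after $Snp\ge Snk/3$ ticks. Each tick uses a sample from its lane. Under either budget, $y_S$ thus remains undisclosed in at least half of the lanes. Lemma 3 applies.

(b) Give each block a slot of $\lfloor k/(3N)\rfloor+1$ rounds. Disclose the drawn labels of the current block, and disclose the whole block at the end of its slot. At most $k/3$ of its labels are disclosed before any round of the slot, so (D) follows as in (a).

Within the stated budget, at most $k/3$ labels of block $n$ are disclosed. Hence $\Gamma_n(h_i)=0$, and (9) shows that every gradient has norm at least $1/2$. If $N<2000$, nonnegativity gives an average gradient of norm at least $1/(2N)>\tau_0$. If $R\le1/(8\ell_0)$, the returns being identical gives norm at least $1/2-2\ell_0R\ge1/4$. In both cases (2) fails.

(c) Disclose each drawn label, so that (D) is immediate. Split the final gradient of task $i$ as $w_0+w_1$, on undisclosed and disclosed labels respectively. Then $\|w_0\|^2\ge2/3$, $\|w_1\|^2\le1/3$, and $\langle w_0,h_i-g\rangle\le2\sqrt k\,\delta\le R/10$. Every task has

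$$
G_i\ge R\big(\sqrt{2/3}-\sqrt{1/3}-1/10\big)>\tau_0R.\qquad∎
$$

## Appendix D: Proof of Lemma 5

By Lemma 2(b) and (c), there are constants $\mu_0$ and $A_0$, independent of the placement, such that

$$
\|\nabla V_i(x)\|\le\mu_0,\qquad \langle\nabla V_i(x),x\rangle\le A_0=9\max\{1,R\}\sqrt{|\Lambda|}\,\mu_0.
$$

Fix a smooth $f$ with $0\le f'\le1$, with $f(t)=t$ for $t\le2$, and constant for $t\ge3$. For large $B$, define

$$
\varphi(x)=Bf(\|x\|/B)\frac{x}{\|x\|},\qquad
\widetilde V_i(x)=V_i(\varphi(x))-\frac{\tau_0}3\,\omega\big((\|x\|-B)_+\big),
$$

with $\varphi(0)=0$. The map $\varphi$ is the identity on the ball of radius $2B$, and $\|\varphi\|\le3B$. Its derivative is symmetric, has norm at most $1$, and is $O(1/B)$-Lipschitz. Thus $\nabla\widetilde V_i$ is $\ell_1$-Lipschitz for large $B$, and it has norm at most $\mu_0+1$. The gap does not increase. The common maximizer is preserved once $B$ exceeds its norm.

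To sample $\nabla\widetilde V_i(x)$, apply $\mathrm D\varphi(x)$ to a sample at $\varphi(x)$ and add the exact gradient of the radial term. This is unbiased and does not increase the variance.

Consider a $(\tau_1R,\theta)$-FOSP of the modified instance, and suppose that $\|g\|>B+R+1$. Every $h_i$ then has norm above $B+1$. Writing $\hat x=x/\|x\|$, we have

$$
\langle\nabla\widetilde V_i(h_i),\hat h_i\rangle\le\frac{A_0}B-\frac{\tau_0}3,
\qquad \|\hat h_i-\hat g\|\le\frac{2R}B.
$$

For large $B$, every gradient has inner product below $-\tau_1$ with $\hat g$. This contradicts (2).

Hence $\|g\|\le B+R+1$, and for $B>2R+1$ all the policies lie where $\varphi$ is the identity. There, $\nabla V_i$ and $\nabla\widetilde V_i$ differ by at most $\tau_0/3$, so the gaps differ by at most $2R\tau_0/3$. Since $\tau_1+2\tau_0/3<\tau_0$, the point is a $(\tau_0R,\theta)$-FOSP of the original instance.

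Any algorithm for the modified instance can therefore be simulated on the original one, with the same budget and with queries of norm at most $3B$. Replace its output by zero if any output policy has norm above $2B$. The simulation succeeds whenever the algorithm does, and $B$ does not depend on the placement. Lemma 4 applies. ∎

## Appendix E: Proof of Theorems 1 and 2

The upper bounds are Propositions 1 and 2. For the lower bounds, take the instances of Lemma 5 and set

$$
U_i(h)=\frac{\tau\beta}{\tau_1}\widetilde V_i(h/\beta),\qquad
\beta=\frac{\ell_1\tau}{\tau_1L},\qquad
R=\frac\epsilon\beta=\frac{\tau_1\rho}{\ell_1}.
$$

Gradients and samples are multiplied by $\tau/\tau_1$, and $\nabla U_i$ is $L$-Lipschitz. An $(\alpha,\theta)$-FOSP corresponds exactly to a normalized $(\tau_1R,\theta)$-FOSP.

Assumption 2 holds with

$$
k=\max\{1,\lfloor\tau_1^2v/\ell_0\rfloor\}=\Omega(1+v),
$$

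because samples are exact when $k=1$. Assumption 1 holds whenever $D\le D_*$, where $D_*=\tau_1^2T/\ell_1$. Notice that $D_*/R=\tau_1\Delta/\alpha$.

*Small radius.* If $\rho\le1/4$, then $R\le1/(8\ell_0)$. For large $C$, we have $D_*\ge14$. The common chain with $n=\lfloor D_*/14\rfloor$ gives $K=\Omega(T+Tv/N)$. The private-block instance gives $K=\Omega(v)$. This proves Theorem 1(i).

*Large radius and $N<2000$.* Here $T\ge\bar\rho^2\ge C^2$. The same common chain gives $Q\ge K=\Omega(T(1+v))$. Since $N$ is bounded, this proves both remaining lower bounds in this case.

*Large radius and $N\ge2000$.* Use the relay with $S=\lfloor D_*/(168\lambda R)\rfloor$, and put $c_0=\tau_1/(20000\ell_1)$. The last two conditions of (5) hold whenever $\lambda M\le c_0\bar\rho$. In that case

$$
\frac{Snk}3\ge\frac{D_*}{336\lambda R}\cdot\frac{\lambda MRk}3=\Omega\big(T(1+v)M\big). \tag{12}
$$

Take $C\ge1/c_0$. For rounds, choose

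$$
m=1,\qquad M=\big\lfloor\min\{N/2000,\ c_0\bar\rho,\ 1/(16\theta)\}\big\rfloor\ge1.
$$

Lemmas 4(a) and 5, together with (12), give Theorem 1(ii). For samples, choose

$$
M=1,\qquad m=\big\lfloor\min\{N/2000,\ (c_0\bar\rho)^2\}\big\rfloor\ge1.
$$

The same lemmas give $Q\ge mSnk/6=\Omega(mT(1+v))$, which proves Theorem 2. ∎
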